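# Two-Point Bandit Tracking of Time-Varying Constraints With Subquadratic Memory: A Tight Lower Bound at Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Liu gave a lightweight algorithm for online convex optimization with time-varying constraints and two-point bandit feedback. We determine how far an agent with little storage can improve its guarantees. Let the action set be the unit ball of $\mathbb R^n$, let $T$ be the horizon, and let $\Delta$ bound the drift of the per-slot optima. Fix $\delta\in(0,1)$ and $q\ge2$, and suppose that $n$ is large and $n^2\le T/(1+\Delta)\le n^q$. We prove that every randomized agent carrying at most $n^{2-\delta}$ bits between slots has worst-case expected regret and constraint violation $\Omega_{\delta,q}(\sqrt{nT(1+\Delta)})$. The bound holds with exact function values and unlimited computation, and each constraint is the absolute residual of one linear equation. An agent with $O(n\log T)$ bits that knows $T$ and $\Delta$ attains the bound on these instances. It also attains it on all convex Lipschitz instances, up to a logarithm in the violation. The memory exponent 2 cannot be raised: with $O(n^2\log^2T)$ bits, linear equations whose solution is piecewise constant and lies in the ball of radius $1/2$ cost only $\mathrm{poly}(n,\log T)$ per piece. The main tool is an information inequality for adaptive measurements of a singular Gaussian covariance.**

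***Index Terms*—Bandit feedback, constrained optimization, lower bounds, memory, online convex optimization (OCO).**

## I. Introduction

In online convex optimization (OCO), an agent commits to an action before learning the current loss [2]. When the constraints are also unknown, the agent is judged by its regret and by its accumulated constraint violation [3]. Cao and Liu [1] studied time-varying constraints, with the per-slot optima as the benchmark. Having inexpensive sensors in mind, they avoided per-slot optimization and Hessian matrices. Their bandit algorithm stores one vector and one multiplier, and reads the functions at two points per slot. For 1-Lipschitz functions on the unit ball and drift $\Delta\ge1$, it has regret $O(n^2\sqrt{T\Delta})$ and violation $O(nT^{3/4}\Delta^{1/4})$, provided that $T/\Delta\ge2(2n^2+1)^2$.

Better upper bounds follow from other work. Two-point feedback was introduced in [4]. Its optimal static regret is of order $\sqrt{nT}$ [5], [6], and dynamic regret is treated in [7]. With gradient feedback, Sinha and Vaze [8] reduced the violation to $O(\sqrt T\log T)$, and dynamic versions appear in [9] and [10].

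These works do not say where improvement must stop. The lower bound of [5] uses random linear losses, whose per-slot minimizers move in every slot, and it does not concern violation. Moreover, the bandit theorem of [1] applies only when $T/\Delta$ exceeds $n^4$. Over such long stretches an agent has time to learn the geometry of the problem, as cutting-plane methods do. Doing so takes far more storage than the algorithm of [1] uses.

The role of memory in convex optimization was raised by Woodworth and Srebro [11]. Lower bounds for first-order oracles were proved in [12]–[15]. The closest work is that of Blanchard [16] on feasibility problems with accuracy $\epsilon$. It shows that randomized algorithms with $n^{1+\alpha}$ bits, $\alpha\le1/4$, need $n^{-2\alpha}\epsilon^{-2(1-4\alpha)+o(1)}$ separation queries, and it gives stronger bounds for deterministic algorithms. The high-accuracy regime is studied in [17]. No bound for a first-order oracle can exceed order $\epsilon^{-2}$, which gradient descent attains. The bandit rate in question corresponds to $n\epsilon^{-2}$ slots.

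Our contributions are as follows.

1. We prove the lower bound $\Omega(\sqrt{nT(1+\Delta)})$ for randomized agents with $n^{2-\delta}$ bits, when $n$ is large and $T/(1+\Delta)$ lies between $n^2$ and a fixed power of $n$ (Theorem 1). No logarithmic factor is lost, and each constraint is the absolute residual of a linear equation.
2. The factor $\sqrt n$ comes from Lemma 4, our main technical result. It shows that a small multiple of $n^2$ adaptive three-dimensional measurements is unlikely to reveal an approximate null vector of a Gaussian matrix outside a small remembered subspace. Charging even one bit per slot would stop at order $n$ measurements.
3. We show that the rate is attained with $O(n\log T)$ bits when $T$ and $\Delta$ are known, up to a logarithm in the violation for general losses (Theorem 2). We also show that the rate is beaten on the hard class, at sufficiently long polynomial horizons, with $O(n^2\log^2T)$ bits (Theorem 3).

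The layered instance follows the nested probing subspaces of [16], and Lemma 3 is a resampling form of the orthogonal vector game of [12]. Lemma 4 draws on two known devices: bounding information by the cumulative error of a predictor [18], and bounding the bias of an adaptive statistic by information [19]. We apply each to the output of the other, and add a step that removes singular directions. Theorem 2 combines ideas from [6] and [8] and is included to establish tightness.

Section II states the model. Section III constructs the hard instances, and Section IV proves the lower bound. Section V gives the two algorithms, and Section VI concludes.

## II. Problem Formulation

### A. Bandit Feedback With Bounded Memory

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$. In slot $t=1,\dots,T$ there are a loss $f_t$ and constraints $g_t^1,\dots,g_t^m$. Write $\tilde g_t=\max_ig_t^i$.

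*Assumption 1:* All $f_t$ and $g_t^i$ are convex and 1-Lipschitz on $\mathbb B$, and are fixed before play begins.

*Assumption 2:* There are benchmark points $x_t^*\in\arg\min\{f_t(x):x\in\mathbb B,\ \tilde g_t(x)\le0\}$ with $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le\Delta$.

As in [1], actions $x_t$ are evaluated by
$$\mathtt{Reg}(T)=\mathbb E\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \mathtt{Vio}^i(T)=\mathbb E\sum_{t=1}^Tg_t^i(x_t).$$

*Definition 1:* An *$S$-bit agent* has a random tape and a state $M_t\in\{0,1\}^S$. From $t$, the tape and $M_t$, it chooses an action $x_t\in\mathbb B$ and two query points in $\mathbb B$. It receives the exact values of $f_t$ and $\tilde g_t$ at the query points. It then computes $M_{t+1}$ from $t$, the tape, $M_t$ and these values. All maps are arbitrary measurable functions and may depend on $T$ and $\Delta$.

Thus only the information carried between slots is charged. The query points need not be close to the action.

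*Definition 2:* An *equation stream with $J$ pieces* is a sequence of residuals $\ell_t(x)=a_t^{\mathsf T}x-b_t$ with $\|(a_t,b_t)\|\le1$, together with points $x_t^*\in\frac12\mathbb B$ that satisfy $\ell_t(x_t^*)=0$ and change at most $J-1$ times.

With $m=1$ and $f_t=g_t^1=|\ell_t|$, such a stream satisfies both assumptions for any $\Delta\ge J-1$. Its regret and violation both equal $\mathbb E\sum_t|\ell_t(x_t)|$.

### B. Preliminaries

Write $\bar x=(x,1)\in\mathbb R^{n+1}$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Projection onto a closed convex set $W$ is denoted by $\Pi_W$. Logarithms are natural.

*Lemma 1:*

(a) Let $G$ be an $i\times j$ standard Gaussian matrix with $i\ge j$. Each of the bounds $\|G\|\le\sqrt i+\sqrt j+s$ and $\sigma_{\min}(G)\ge\sqrt i-\sqrt j-s$ fails with probability at most $e^{-s^2/2}$.

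(b) If $z\sim\mathcal N(0,I_{d'}/d)$ and $d'\ge d/2$, then $\Pr(\|y+z\|\le e^{-3})\le e^{-d}$ for every $y$.

(c) If $|s|\le1/4$, then $\mathbb E\exp(s(\chi_d^2-d))\le\exp(2ds^2)$.

*Proof:* Part (a) is [20, Thm. II.13]. Part (c) follows from $e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. For (b), use $\mathbb E e^{-sd\|y+z\|^2}\le(1+2s)^{-d'/2}$ with $s=e^6/2$. Markov's inequality then bounds the probability by $e^{d/2-3d'}$. ■

We also use the entropy inequality [21, Ch. 4]. For probability laws $\mathbb P,\mathbb Q$ and a $\mathbb P$-integrable variable $\Phi$,
$$\mathbb E_{\mathbb P}\Phi\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\Phi}.\tag{1}$$

## III. Construction of the Hard Instances

This section builds a random segment of $N$ equations with a common solution, where $n^2\le N\le2n^q$. In Sections III and IV and in the appendices, $\delta\in(0,1)$ and $q\ge2$ are fixed, $S=\lfloor n^{2-\delta}\rfloor$, and $n$ is sufficiently large. Implied constants there depend only on $\delta$ and $q$.

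### A. Parameters

Define the constants
$$P=\lceil2q/\delta\rceil,\qquad\rho=1200(P+1),\qquad\theta=\frac1{200\sqrt\rho},$$
and the integers
$$d=2\Big\lfloor\frac n{128(P+1)}\Big\rfloor,\qquad L=\Big\lfloor\frac{\theta^8d^2}{1000\rho^4}\Big\rfloor,\qquad K=\Big\lceil\frac{16(S+1)}d\Big\rceil,$$
$$C=\big\lceil(N/L)^{1/P}\big\rceil,\qquad k=\Big\lfloor\frac d{2C}\Big\rfloor.$$
Then $d=\Theta(n)$, $L=\Theta(n^2)$, $K=O(n^{1-\delta})$ and $C\le2n^{\delta/2}$. Consequently,
$$k\ge\frac d{4C},\qquad16K\le k\le\frac d2,\qquad N\le C^PL\le2^PN,\qquad\frac{9n}d\le\rho-1.\tag{2}$$

### B. Instance Development

Divide time into *epochs* of $L$ slots, labelled in lexicographic order by the words in $\{1,\dots,C\}^P$. The epochs whose labels begin with a word $\pi$ form an interval, called *period* $\pi$. Only the first $N$ slots will be used.

Draw the following *basic variables* independently:

- matrices $A_1,\dots,A_{P+1}\in\mathbb R^{d\times(n+1)}$ with i.i.d. $\mathcal N(0,1/d)$ entries;
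- for each word $\pi$ of length $1,\dots,P$, a *probe* $R_\pi\in\mathbb R^{k\times d}$ with i.i.d. $\mathcal N(0,1/(9d))$ entries;
- for each slot $t$, a vector $\zeta_t\sim\mathcal N(0,I_{Pk+d})$.

Let $\pi_p$ be the length-$p$ prefix of the label of the epoch containing $t$. Set
$$H_t=\begin{bmatrix}R_{\pi_1}A_1\\ \vdots\\ R_{\pi_P}A_P\\ A_{P+1}\end{bmatrix},\qquad \ell_t(x)=\frac{\zeta_t^{\mathsf T}H_t\bar x}{\sqrt{\rho n}}.\tag{3}$$

For $p<P$, period $\pi_p$ exposes at most $d/2$ combinations of the rows of $A_{p+1}$. The last matrix has no such protection, since an epoch uses $\Theta(n^2)$ combinations of its $d$ rows. It is hidden only by the bandit feedback.

*Lemma 2:* With probability $1-o(1)$, the first $N$ residuals in (3) form an equation stream with one piece.

*Proof:* Stack $A_1,\dots,A_{P+1}$ into $A=[A',a']$, where $a'$ is the last column. This matrix has at most $n/64$ rows. By Lemma 1(a), with probability $1-e^{-\Omega(n)}$,
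$$\|A\|\le3\sqrt{n/d},\qquad\sigma_{\min}(A'^{\mathsf T})\ge\tfrac34\sqrt{n/d},\qquad\|a'\|\le\tfrac38\sqrt{n/d}.$$
The minimum-norm solution $x^*$ of $A'x=-a'$ then lies in $\frac12\mathbb B$, and $H_t\bar x^*=0$ for all $t$.

There are polynomially many probes and slots. Hence, with probability $1-o(1)$, all $\|R_\pi\|\le1$ and all $\|\zeta_t\|\le\sqrt n$. In that case $\|H_t\|\le\|A\|\le\sqrt\rho$, so the coefficient vector of $\ell_t$ has norm at most one. ■

## IV. Lower Bound With Bandit Feedback

### A. Remembered Subspaces

The next two lemmas say that any approximate null vector the agent produces is likely to be near a subspace of dimension at most $K$. The essential point is that this subspace is independent of the current probe. Both lemmas allow the probability space to be enlarged.

*Lemma 3:* Let $B\in\mathbb R^{(d/2)\times(n+1)}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $R$ be independent of $B$. Let $M=M(B)\in\{0,1\}^S$ and $v=\psi(M,R)\in\mathbb R^{n+1}$. There is a random subspace $W$ with $\dim W\le K$ such that $(B,W)$ is independent of $R$ and
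$$\Pr\big(\|Bv\|\ge e^{-3}\operatorname{dist}(v,W)\big)\ge1-1/n.$$

*Proof:* See Appendix A. ■

In Lemma 3, the only information about $B$ is the stored string. The next lemma also permits $L=\Theta(n^2)$ adaptive measurements.

*Lemma 4:* Let $B\in\mathbb R^{d\times(n+1)}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Let $r_1,\dots,r_L\sim\mathcal N(0,I_d)$, and let $B,R,r_1,\dots,r_L$ be independent. A procedure receives $R$ and a string $M=M(B)\in\{0,1\}^S$. At step $t\le L$, it uses these and its earlier observations to choose a subspace $E_t\subset\mathbb R^{n+1}$ of dimension at most three. It then observes $r_t^{\mathsf T}Bv$ for every $v\in E_t$.

There is a random subspace $W$ with $\dim W\le K$ such that $(B,W)$ is independent of $(R,r_1,\dots,r_L)$ and, with probability at least $3/4$,
$$\|Bv\|\ge\theta\operatorname{dist}(v,W)\qquad\text{for all }t\le L\text{ and }v\in E_t.\tag{4}$$

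*Proof:* See Appendix B. ■

### B. Performance Analysis

From now on the agent receives the signed residuals at its query points, which can only help it.

*Lemma 5:* Fix the tape and the initial state of an $S$-bit agent, and run it on (3). For each $t\le N$, with probability at least $2/3$,
$$\|H_t\bar x_t\|\ge e^{-3}(5000\rho)^{-P}C^{-P/2}.\tag{5}$$

*Proof:* Put $v=\bar x_t$, $h=\|H_tv\|$ and $R_p=R_{\pi_p}$. Let $\pi_0$ be the empty word.

First consider $0\le p<P$. The $C$ probes $R_{\pi_pi}$, $i=1,\dots,C$, have at most $d/2$ rows in total. As a function of these probes, choose an orthogonal $d\times d$ matrix whose upper half $O_1$ contains those rows in its row space. Call its lower half $O_2$.

Let $Y$ consist of $O_1A_{p+1}$ and all basic variables other than $A_{p+1}$ and $R_p$. (There is no $R_0$.) Given $Y$, the matrix $B=O_2A_{p+1}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $R_p$. The state at the start of period $\pi_p$ is a function of $(Y,B)$, because $R_p$ has not yet been used. The equations within that period are functions of $(Y,R_p)$.

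For $p=0$, the vector $v$ is therefore a function of $Y$. Since $\|v\|\ge1$, Lemma 1(b) gives
$$\|A_1v\|\ge\|Bv\|\ge e^{-3}\tag{6}$$
except with probability $e^{-d}$.

For $1\le p<P$, apply Lemma 3 conditionally on $Y$, with $M$ the state at the start of the period. It gives a subspace $W_p$ of dimension at most $K$ such that $(A_p,W_p)$ is independent of $R_p$ and
$$\operatorname{dist}(v,W_p)\le\theta^{-1}\|A_{p+1}v\|\tag{7}$$
except with probability $1/n$.

For $p=P$, let $r_s$ be the last $d$ coordinates of $\zeta_s$, for each slot $s$ in epoch $\pi_P$. Condition on all the basic randomness other than $B=A_{P+1}$, $R_P$ and these $r_s$. The state at the start of the epoch is then a function of $B$. Let $E_s$ be spanned by the three vectors $\bar y$, where $y$ is the action or a query point of slot $s$. The agent's feedback can be computed from $R_P$ and the observations of Lemma 4. That lemma therefore gives $W_P$ with the same independence property, and (7) holds for $p=P$ except with probability $1/4$.

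For each $p=1,\dots,P$, the subspace $A_pW_p$ is independent of $R_p$ and has dimension at most $k/16$. By Lemma 1(a) and (2), with probability $1-o(1)$,
$$\|R_pA_pw\|\ge\frac16\sqrt{\frac kd}\,\|A_pw\|\ge\frac{\|A_pw\|}{12\sqrt C}\qquad\text{for all }w\in W_p,\tag{8}$$
and also $\|R_p\|\le1$ and $\|A_p\|\le\sqrt\rho$. All the events above hold together with probability at least $3/4-o(1)\ge2/3$.

On their intersection, apply (8) to $w=\Pi_{W_p}v$ and then use (7):
$$\begin{aligned}\|A_pv\|&\le12\sqrt C\,\big(\|R_pA_pv\|+\sqrt\rho\,\|v-w\|\big)+\sqrt\rho\,\|v-w\|\\&\le12\sqrt C\,\big(h+400\rho\|A_{p+1}v\|\big).\end{aligned}$$
Since $\|A_{P+1}v\|\le h$, downward induction yields $\|A_1v\|\le(5000\rho\sqrt C)^Ph$. Together with (6), this proves (5). ■

**Theorem 1:** For every $\delta\in(0,1)$ and $q\ge2$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\Delta\ge0$ and $n^2\le T/(1+\Delta)\le n^q$. For every agent with at most $n^{2-\delta}$ bits, there is a deterministic equation stream with $1+\lfloor\Delta\rfloor$ pieces on which
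$$\mathbb E\sum_{t=1}^T|\ell_t(x_t)|\ge c\sqrt{nT(1+\Delta)}.\tag{9}$$
This holds even if the agent observes signed residuals. In particular, on some instance satisfying Assumptions 1 and 2 with $m=1$, both $\mathtt{Reg}(T)$ and $\mathtt{Vio}^1(T)$ are at least the right-hand side of (9).

*Proof:* Put $J=1+\lfloor\Delta\rfloor$ and $N=\lfloor T/J\rfloor$, so that $n^2\le N\le2n^q$. Concatenate $J$ independent segments of length $N$. Replace any segment for which the conclusion of Lemma 2 fails by zero residuals. Use zero residuals in the leftover slots as well. The result is always an equation stream with $J$ pieces, and it is independent of the tape.

Fix a segment, and condition on the tape and the earlier segments. Consider first the run without replacement. The vector $\zeta_t$ is independent of $(H_t,x_t)$, and a standard normal variable exceeds $1/2$ in absolute value with probability more than $3/5$. By Lemma 5, with probability at least $2/5$,
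$$|\ell_t(x_t)|\ge\frac{e^{-3}(5000\rho)^{-P}}{2\sqrt{\rho n}}\,C^{-P/2}\ge c_1\sqrt{\frac nN}.$$
Here $c_1>0$ depends only on $\delta$ and $q$, because $C^P\le2^PN/L$ and $L=\Theta(n^2)$.

Replacement occurs with probability $o(1)$, so the same bound holds in the actual run with probability at least $1/3$. Summing over slots and segments, the expected total is at least
$$\frac{c_1}3J\sqrt{nN}\ge\frac{c_1}6\sqrt{nT(1+\Delta)},$$
where we used $JN\ge T/2$ and $J\ge(1+\Delta)/2$. Some realization of the stream attains at least this average. ■

*Remark 1:* The theorem does not rely on a conflict between the two criteria. Taking $f_t=0$ and $g_t^1=|\ell_t|$ gives the violation bound for pure feasibility. Taking $f_t=|\ell_t|$ and $g_t^1=-1$ gives the regret bound with an inactive constraint. If differentiability is required, $|\ell_t|$ can be replaced by $(\ell_t^2+T^{-2})^{1/2}-T^{-1}$, which lowers the total by at most one.

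*Remark 2:* Alternatively, the benchmark can be made unique by using $\max\{|\ell_t(x)|,\mu\|x-x_t^*\|\}$ for small $\mu>0$. For a fixed tape there are finitely many possible query points, and almost surely none solves an equation in (3). The probability that the modification is visible in a segment that was not replaced thus tends to zero with $\mu$, and the proof goes through.

*Remark 3:* With gradient feedback, the agent can project onto $\{\ell_t=0\}$ and then onto $\mathbb B$, storing one vector. Each step lowers the squared distance to $x_t^*$ by at least $\ell_t(x_t)^2$. Hence $\sum_t\ell_t(x_t)^2\le4(1+\Delta)$ and $\sum_t|\ell_t(x_t)|\le2\sqrt{T(1+\Delta)}$. Cao and Liu observe that their two feedback models give the same scaling in $T$ and $\Delta$ [1, Remark 3]. Under the hypotheses of Theorem 1, the models are separated by a factor of order at least $\sqrt n$.

## V. Tightness of the Lower Bound

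### A. Nearly Linear Memory

Assume $T\ge n(1+\Delta)$, and set
$$\beta=\sqrt{nT(1+\Delta)},\qquad\eta=\frac{1+\Delta}\beta,\qquad\xi=\frac1T,\qquad h_t=\max\{\tilde g_t,0\}.$$

**Algorithm 1.** Start from $x_1=0$ and $z_1=0$. In slot $t$:

1. Play $x_t$. Draw $u_t$ uniformly from the unit sphere, and query $x_t\pm\xi u_t$.
2. With $w_t=e^{z_t/(28\beta)}$ and $\phi_t=f_t/w_t+h_t$, form $p_t=\frac n{2\xi}[\phi_t(x_t+\xi u_t)-\phi_t(x_t-\xi u_t)]u_t$.
3. Obtain $x_{t+1}$ from $\Pi_{(1-\xi)\mathbb B}(x_t-\eta p_t)$ by rounding each coordinate toward zero to a multiple of $\xi^2/n$.
4. Let $v_t$ be the average of $h_t(x_t\pm\xi u_t)$, rounded down to a multiple of $\xi$. Set $z_{t+1}=z_t+v_t$.

Since $0\le h_t\le2$, the state $(x_t,z_t)$ takes $O(n\log T)$ bits.

**Theorem 2:** Under Assumptions 1 and 2 with $T\ge n(1+\Delta)$, Algorithm 1 satisfies
$$\mathtt{Reg}(T)\le14\beta,\qquad\mathtt{Vio}^i(T)\le\mathbb E\sum_th_t(x_t)\le1+28\beta\log(14+2T/\beta).$$
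If $\mathtt{Reg}(T)\ge0$, as on equation streams, the logarithm can be replaced by $\log14$.

*Proof:* The function $\phi_t$ is convex and 2-Lipschitz. Let $\hat\phi_t$ be its average over balls of radius $\xi$. Given the past, $p_t$ has mean $\nabla\hat\phi_t(x_t)$ [1, Lemma 4]. By the Poincaré inequality on the sphere, $\phi_t(x_t+\xi u_t)$ has conditional variance at most $4\xi^2/(n-1)$. The conditional second moment of $p_t$ is thus at most $8n$.

Put $y_t=(1-\xi)x_t^*$. Step 3 gives
$$2\eta\,p_t^{\mathsf T}(x_t-y_t)\le\|x_t-y_t\|^2-\|x_{t+1}-y_t\|^2+\eta^2\|p_t\|^2+4\xi^2.$$
Multiply by $w_t/(2\eta)$ and sum. Since $w_t$ is nondecreasing, summation by parts bounds the distance terms by $2(1+\Delta)w_T/\eta$. Using $\eta T\ge1$, we obtain
$$\mathbb E\sum_tw_t[\hat\phi_t(x_t)-\hat\phi_t(y_t)]\le8\beta\,\mathbb Ew_{T+1}.$$

Next, $\hat\phi_t(x_t)\ge\phi_t(x_t)$, $\hat\phi_t(y_t)\le\phi_t(x_t^*)+4\xi$ and $|v_t-h_t(x_t)|\le\xi$. Therefore
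$$\mathtt{Reg}(T)+\mathbb E\sum_tw_tv_t\le13\beta\,\mathbb Ew_{T+1}.$$
As $e^s-1\le2s$ on $[0,1]$, we have $w_tv_t\ge14\beta(w_{t+1}-w_t)$. It follows that
$$\mathtt{Reg}(T)+\beta\,\mathbb Ew_{T+1}\le14\beta.$$
This proves the regret bound. The violation bounds follow from Jensen's inequality, $\sum_th_t(x_t)\le1+z_{T+1}$, and either $\mathtt{Reg}(T)\ge-2T$ or $\mathtt{Reg}(T)\ge0$. ■

### B. Nearly Quadratic Memory

We now run a center-of-gravity method with rounded cuts, as in [11]. Gradients are unavailable, so each cut is estimated from many different equations.

**Theorem 3:** For $T\ge\max\{n,4\}$, there is an agent with $O(n^2\log^2T)$ bits that observes only $|\ell_t|$ at two points per slot and satisfies
$$\mathbb E\sum_t|\ell_t(x_t)|=O(Jn^{12}\log^4T)$$
on every equation stream with $J$ pieces.

*Proof:* We use two facts about a convex body whose uniform distribution has mean zero and identity covariance. It lies in $(n+1)\mathbb B$ [22]. Every halfspace containing a point of norm $s$ contains at least a fraction $1/e-s$ of its volume [23].

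Put $\xi=1/T$, $r=n+1$, $\epsilon=1/(1300r^4)$ and $N_2=\lceil7n\log T\rceil$. Let $N_1=\lceil c_0N_2n^2\epsilon^{-2}\log^2T\rceil$, where $c_0$ is a large absolute constant.

*The agent.* It maintains a body $\mathcal K$, the intersection of $\frac34\mathbb B$ with its stored halfspaces. Let $x$ be the centroid of $\mathcal K$, and let $\Theta$ be the positive square root of its covariance. The agent plays $x$ and queries $x$ and $x+\xi\Theta u/\|\Theta u\|$, with fresh $u\sim\mathcal N(0,I_n)$.

Call the slot *active* if $|\ell_t(x)|>\xi$. The residual then has the same sign at both queries, so the agent can compute
$$s=\alpha_t^{\mathsf T}u,\qquad\text{where }\alpha_t=\operatorname{sign}(\ell_t(x))\,\Theta a_t.$$
Let $\omega_t=\alpha_t/\|\alpha_t\|$. Integration by parts gives $\mathbb E[(G^2-1)\log|G|]=1$ for a standard normal $G$. Hence
$$\mathbb E\big[\sqrt{\pi/2}\,\operatorname{sign}(s)u\big]=\omega_t,\qquad\mathbb E\big[(uu^{\mathsf T}-I)\log|s|\big]=\omega_t\omega_t^{\mathsf T}.\tag{10}$$

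A *phase* lasts for $N_1$ active slots, during which $\mathcal K$ is fixed. Let $\hat\omega$ and $\hat\Omega$ be the averages of the two statistics in (10), with each entry of each summand rounded to a multiple of $\epsilon/(2n)$. If $\|\hat\omega\|\ge10r\epsilon$, put $z=\hat\omega/\|\hat\omega\|$. Otherwise let $z$ be a unit eigenvector of $\hat\Omega$ for its largest eigenvalue. Define
$$\mathcal H_\gamma=\{y:z^{\mathsf T}\Theta^{-1}(x-y)\ge-\gamma\}.$$
The agent stores, in $O(n\log T)$ bits, a halfspace whose intersection with $\mathbb B$ lies between those of $\mathcal H_{0.1}$ and $\mathcal H_{0.2}$.

The agent restarts after $N_2$ phases. It also restarts if an entry of a summand exceeds $N_1$ in absolute value, if no such halfspace can be stored, or if $\mathcal K$ loses its interior. Its total storage is $O(n^2\log^2T)$ bits.

*One phase.* Consider a phase inside a piece with solution $x^*$, and suppose $x^*+\xi\mathbb B\subset\mathcal K$. Then $\|\Theta^{-1}\|\le r/\xi$. The boundaries of $\mathcal H_{0.1}$ and $\mathcal H_{0.2}$ are thus at least $\xi/(10r)$ apart, so the halfspace can be stored.

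In an active slot, $\alpha_t^{\mathsf T}\Theta^{-1}(x-x^*)>\xi$, so $\xi/r\le\|\alpha_t\|\le1$. Both statistics therefore have second moment $O(n^2\log^2T)$. Given $\mathcal K$ and the starting time, the active slots are fixed and the summands are independent. Let $\bar\omega$ and $\bar\Omega$ be the averages of the right-hand sides of (10). By Chebyshev's inequality, except with probability $1/(2N_2)$, no entry overflows and
$$\|\hat\omega-\bar\omega\|\le\epsilon,\qquad\|\hat\Omega-\bar\Omega\|_F\le\epsilon.$$

Assume this event. For $y\in x^*+\xi\mathbb B$, put $e=\Theta^{-1}(x-y)$. Then $\|e\|\le r$, and $0\le\omega_t^{\mathsf T}e\le r$ in every active slot. If $\|\hat\omega\|\ge10r\epsilon$, it follows that $z^{\mathsf T}e\ge-0.1$.

Otherwise, $e^{\mathsf T}\bar\Omega e\le r\,\bar\omega^{\mathsf T}e\le11r^3\epsilon$. Since $\hat\Omega+\epsilon I\succeq\bar\Omega\succeq0$ and $\operatorname{tr}\bar\Omega=1$,
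$$(z^{\mathsf T}e)^2/n\le e^{\mathsf T}(\hat\Omega+\epsilon I)e\le13r^3\epsilon,$$
and again $z^{\mathsf T}e\ge-0.1$. In both cases the cut keeps $x^*+\xi\mathbb B$. It also removes at least a fraction $\exp(-1)-0.2>1/7$ of the volume.

*Counting.* After $N_2$ such cuts, the volume would be smaller than that of $\xi\mathbb B$, which is impossible. Thus a run that begins inside a piece restarts inside that piece with probability at most $1/2$. In expectation, at most three runs meet each piece. Each run has at most $N_1N_2=O(n^{12}\log^4T)$ active slots, each costing at most two. All inactive slots together cost at most one. ■

*Remark 4:* Take $\Delta=0$ and $T=n^{25}$. Theorem 1 gives $\Omega(n^{13})$ for $n^{2-\delta}$ bits, whereas Theorem 3 gives $O(n^{12}\log^4n)$ for $O(n^2\log^2n)$ bits. The exponent 12 has not been optimized.

## VI. Conclusion

We have shown that, with $n^{2-\delta}$ bits, large $n$ and $n^2\le T/(1+\Delta)\le n^q$, the best regret under two-point feedback is of order $\sqrt{nT(1+\Delta)}$. The violation attainable together with it has the same order up to one logarithm, and exactly that order for pure feasibility. Within this range, the regret of [1] can be improved only in its dependence on the dimension. We do not obtain the sharp rate at superpolynomial horizons. Nor do we bound the signed violation of affine inequality constraints, for which positive and negative residuals can cancel.

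## Appendix A: Proof of Lemma 3

Draw independent copies $R^{(1)},\dots,R^{(n^2)}$ of $R$, independently of $(B,R)$. Put $v_j=\psi(M,R^{(j)})$ and $W_0=\{0\}$. Call $j$ *exceptional* if
$$\|Bv_j\|<e^{-3}\operatorname{dist}(v_j,W_{j-1}).$$
If $j$ is exceptional and $\dim W_{j-1}<K$, let $W_j=W_{j-1}+\mathbb Rv_j$. Otherwise let $W_j=W_{j-1}$.

Condition on the copies. Fix a string $\mu\in\{0,1\}^S$ and indices $j_1<\dots<j_K$, and put $y_i=\psi(\mu,R^{(j_i)})$. These vectors do not depend on $B$. Let $s_i$ be the distance from $y_i$ to the span of its predecessors. Given $By_1,\dots,By_{i-1}$, the vector $By_i$ is a translate of $\mathcal N(0,s_i^2I_{d/2}/d)$. By Lemma 1(b), the probability that $\|By_i\|<e^{-3}s_i$ for all $i$ is at most $e^{-dK}$.

A union bound over strings and indices shows that there are $K$ or more exceptional indices with probability at most
$$2^Sn^{2K}e^{-dK}\le e^{-d/2}.$$
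Their expected number is therefore at most $K+n^2e^{-d/2}\le n$.

Choose $j$ uniformly from $\{1,\dots,n^2\}$ and let $W=W_{j-1}$. The triples $(B,W,R^{(j)})$ and $(B,W,R)$ have the same law, and $j$ is exceptional with probability at most $1/n$. ■

## Appendix B: Proof of Lemma 4

By Lemma 1(a) and (2), the event $\|B\|^2\le\rho-1$ has probability $1-o(1)$. Outside it, put $W=\{0\}$. Let $\mathbb P$ denote probability conditional on this event.

We run $K$ *trials* of the procedure. All trials use the same $B$ and $M$, and each uses fresh copies of $(R,r_1,\dots,r_L)$. A trial is stopped as soon as it selects a nearly singular measurement, and one direction is then added to $W$. We will show that few trials are stopped.

*Step 1: Normalizing the known directions.* We maintain orthonormal vectors $w_1,\dots,w_j\in\mathbb R^{n+1}$ with span $W$, and orthonormal vectors $u_1,\dots,u_j\in\mathbb R^d$ whose span contains $BW$. Initially $j=0$, and always $j\le K\le d/2$. Define
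$$U=\sum_{i\le j}u_iw_i^{\mathsf T},\qquad\tilde B=U+B\Pi_{W^\perp},\qquad F=U^{\mathsf T}B\Pi_W+\Pi_{W^\perp},\qquad D=\tilde B^{\mathsf T}\tilde B-I.$$
The matrix $F$ depends on $B$ only through the vectors $Bw_i$. Direct multiplication gives
$$B=\tilde BF,\qquad\|Fv\|\ge\operatorname{dist}(v,W).\tag{11}$$
Under $\mathbb P$, we have $\tilde B\tilde B^{\mathsf T}=UU^{\mathsf T}+B\Pi_{W^\perp}B^{\mathsf T}\preceq\rho I$, and hence $\|D\|\le\rho$.

We also maintain an estimate $X$ of $D$ in the set $\mathcal D$ of symmetric matrices of operator norm at most $\rho$. Initially $X=0$. All these objects persist from one trial to the next.

*Step 2: The trials.* When the procedure chooses $E_t$, take a matrix $V$ with three orthonormal columns whose range contains $FE_t$. Here and below, choices are made by fixed measurable rules. Put
$$\Sigma=V^{\mathsf T}\tilde B^{\mathsf T}\tilde BV=I_3+V^{\mathsf T}DV.$$

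If $\Sigma\succeq\theta^2I_3$, issue the flag *continue*, and record $o=V^{\mathsf T}\tilde B^{\mathsf T}r_t$. Given $B$ and the past, $o\sim\mathcal N(0,\Sigma)$. Answer the procedure with $o^{\mathsf T}V^{\mathsf T}Fv$ for $v\in E_t$. By (11), this equals $r_t^{\mathsf T}Bv$, and the inequality in (4) holds on $E_t$. Update
$$X\leftarrow\Pi_{\mathcal D}\Big(X+\eta V\big(oo^{\mathsf T}-I_3-V^{\mathsf T}XV\big)V^{\mathsf T}\Big),\tag{12}$$
where the projection is in the Frobenius norm and, in this appendix,
$$\lambda=\frac d{16\rho^2},\qquad\eta=\frac1{4\lambda\theta^4}.$$

Suppose instead that $\Sigma\not\succeq\theta^2I_3$. Fix in advance a $(\theta/\sqrt\rho)$-net of the unit sphere of $\mathbb R^3$, of constant size $\nu$. Some net point $y$ satisfies $\|\tilde BVy\|\le2\theta$. Issue the flag *stop at $y$* and end the trial.

At a stop, put $z=Vy$ and $z_\perp=\Pi_{W^\perp}z$. Let $w=z_\perp/\|z_\perp\|$, or a default unit vector in $W^\perp$ if $z_\perp=0$. Record $Bw$. Append $w$ to the $w_i$, and append a vector to the $u_i$ so that their span contains $Bw$. Finally, replace $X$ by $\Pi_{w^\perp}X\Pi_{w^\perp}$.

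Call a stop *successful* if $\operatorname{dist}(Bw,\operatorname{range}U)\le e^{-3}$, with $U$ taken before the update. Under $\mathbb P$, every stop is successful. Indeed, $\|Uz+Bz_\perp\|\le2\theta$ and $\|Uz\|=\|\Pi_Wz\|$, so
$$1\le\|\Pi_Wz\|+\|z_\perp\|\le2\theta+2\sqrt\rho\,\|z_\perp\|.$$
Thus $\|z_\perp\|\ge1/(4\sqrt\rho)$, and the distance is at most $8\theta\sqrt\rho=0.04<e^{-3}$.

Let $Z$ be the number of successful stops. Define the expected prediction error
$$\mathcal E=\mathbb E_{\mathbb P}\sum_{\text{continue steps}}\|V^{\mathsf T}(D-X)V\|_F^2,$$
with $X$ taken before each update. This quantity is finite.

*Step 3: Prediction error forces correlation.* Let
$$\Psi=\|D\|_F^2-\|D-X\|_F^2=2\langle D,X\rangle-\|X\|_F^2,$$
which is initially zero.

At a continue step, condition on $B$ and the past. The matrix $G=oo^{\mathsf T}-I_3-V^{\mathsf T}XV$ has mean $V^{\mathsf T}(D-X)V$. Also $\mathbb E\|o\|^4\le15\rho^2$, so
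$$\mathbb E\|G\|_F^2\le30\rho^2+6(1+\rho)^2\le54\rho^2.$$
Since $D\in\mathcal D$, the projection in (12) does not increase the distance to $D$. The expected increase of $\Psi$ is therefore at least
$$2\eta\|V^{\mathsf T}(D-X)V\|_F^2-54\rho^2\eta^2.$$

At a stop, $\tilde B\Pi_{w^\perp}$ is unchanged, and hence so is $\Pi_{w^\perp}D\Pi_{w^\perp}$. Using the values before the stop, put $D'=D-\Pi_{w^\perp}D\Pi_{w^\perp}$ and $X'=X-\Pi_{w^\perp}X\Pi_{w^\perp}$. Then $\Psi$ decreases by
$$2\langle D',X'\rangle-\|X'\|_F^2\le\|D'\|_F^2\le2\|Dw\|^2\le2\rho^2.$$

There are at most $KL$ steps, so the final value of $\Psi$ satisfies
$$\mathbb E_{\mathbb P}\Psi\ge2\eta\mathcal E-54\rho^2\eta^2KL-2\rho^2\,\mathbb E_{\mathbb P}Z.\tag{13}$$

*Step 4: Prediction error bounds information.* Define a second law $\mathbb Q$ for $B$, $M$, the copies of $R$, the flags and the vectors $o$:

- $B$ is an unconditioned Gaussian matrix, and $M$ is uniform and independent of it.
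- The copies of $R$ are drawn as before.
- Each flag is drawn independently. It is *continue* with probability $L/(L+1)$, and otherwise is a stop at a uniform net point.
- At a continue step, $o\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is the Frobenius projection of $I_3+V^{\mathsf T}XV$ onto $\{\Gamma:\Gamma\succeq\theta^2I_3\}$.

All other quantities, including the recorded vectors $Bw$, are computed by the same rules as under $\mathbb P$.

For $\Sigma,\Gamma\succeq\theta^2I_3$, bounding the divergence by its symmetrization gives
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Gamma)\big)\le\tfrac12\operatorname{tr}\big[\Gamma^{-1}(\Sigma-\Gamma)\Sigma^{-1}(\Sigma-\Gamma)\big]\le\frac{\|\Sigma-\Gamma\|_F^2}{2\theta^4}.$$
At a continue step under $\mathbb P$, the projection property gives $\|\Sigma-\Gamma\|_F\le\|V^{\mathsf T}(D-X)V\|_F$.

Now apply the chain rule for divergence, exposing $B$ first. The conditioning of $B$ costs at most $\log2$, and $M$ costs $S\log2$. Under $\mathbb P$, each flag is determined by $B$ and the past. The flags of one trial thus cost at most $L\log(1+1/L)+\log((L+1)\nu)$. The vectors $Bw$ cost nothing, because they are the same functions of the exposed variables under both laws. Hence
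$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le S+1+K\big(1+\log((L+1)\nu)\big)+\frac{\mathcal E}{2\theta^4}.\tag{14}$$

*Step 5: Correlation and successful stops are both unlikely under $\mathbb Q$.* Let the *record* consist of $M$, the copies of $R$, the flags, the vectors $o$ and the vectors $Bw$. It determines $W$, $U$, $X$ and $Z$.

Under $\mathbb Q$, the record accesses $B$ only through the products $Bw$. Each $w$ is determined by the preceding record and is orthogonal to its predecessors. By induction and rotational invariance, given the record so far, the restriction of $B$ to $W^\perp$ still has i.i.d. $\mathcal N(0,1/d)$ entries. Lemma 1(b) shows that each stop is successful with conditional probability at most $e^{-d}$. There is at most one stop per trial, so
$$\mathbb E_{\mathbb Q}e^{dZ}\le2^K.\tag{15}$$

Next condition on the final record. In an orthonormal basis adapted to $W\oplus W^\perp$, write $\tilde B=[U_0,B_0]$. Here $U_0$ is fixed with orthonormal columns, and $B_0$ is Gaussian. With the corresponding blocks of $X$,
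$$\langle D,X\rangle=2\langle U_0X_{12},B_0\rangle+\langle B_0^{\mathsf T}B_0-I,X_{22}\rangle.$$
The first term is centered Gaussian with variance $4\|X_{12}\|_F^2/d$. The second is a sum of independent variables $\mu_i(\chi_d^2-d)/d$, where the $\mu_i$ are the eigenvalues of $X_{22}$ and $|\mu_i|\le\rho$. Since $4\lambda\rho/d\le1/4$, the Cauchy–Schwarz inequality and Lemma 1(c) give
$$\mathbb E_{\mathbb Q}\big[e^{2\lambda\langle D,X\rangle}\mid\text{record}\big]\le\exp\Big(\frac{16\lambda^2}d\big(\|X_{12}\|_F^2+\|X_{22}\|_F^2\big)\Big)\le e^{\lambda\|X\|_F^2}.$$
Thus $e^{\lambda\Psi}$ has conditional expectation at most one. Combining this with (15),
$$\mathbb E_{\mathbb Q}e^{dZ+\lambda\Psi}\le2^K.\tag{16}$$

*Step 6: Cancellation.* Apply (1) with $\Phi=dZ+\lambda\Psi$, and substitute (13), (14) and (16). Because $2\lambda\eta=1/(2\theta^4)$, the terms in $\mathcal E$ cancel. Also $2\rho^2\lambda=d/8$ and $\lambda\eta^2=\rho^2/(\theta^8d)$. We are left with
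$$\frac{7d}8\,\mathbb E_{\mathbb P}Z\le S+1+K\big(2+\log((L+1)\nu)\big)+\frac{54\rho^4KL}{\theta^8d}.$$
By the definitions of $K$ and $L$, the right-hand side is at most $Kd\,(1/16+0.054+o(1))$. Hence $\mathbb E_{\mathbb P}Z\le K/5$ for large $n$.

Choose one of the $K$ trials uniformly, and let $W$ be the subspace at its start. That trial is stopped with probability at most $1/5$. If it is not stopped, it is an exact run of the procedure and satisfies (4). Its copy of $(R,r_1,\dots,r_L)$ is independent of $(B,W)$, so it can be replaced by the original variables without changing the joint law. Removing the conditioning on $\|B\|$, we conclude that (4) fails with probability at most $1/5+o(1)\le1/4$. ■
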